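# INVERSE- AND IMPLICIT-FUNCTION THEOREMS FOR SEMISMOOTH FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We prove inversion theorems for semismooth (locally Lipschitzian, Newton differentiable) functions between arbitrary real Banach spaces, without compactness, monotonicity or strong approximation. If such a function satisfies $\|f(x)-f(x')\|\ge d\|x-x'\|$, with $d>0$, on a connected open set, and its range has an interior point, then it is open. This yields an implicit-function theorem, and it answers Nirenberg's question on expanding maps affirmatively for this class. If the derivatives have uniformly bounded inverses, then $f$ is metrically regular exactly when it has no fold point. If the multifunction $f^{-1}$ is Lipschitzian on a connected open set, then a bound on the number of solutions over an open subset holds throughout.

Differentiability cannot replace semismoothness: the first result fails for a Lipschitzian, everywhere Fréchet differentiable function on Hilbert space. We close with an application to variational inequalities.

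**1. Introduction.** This paper concerns the existence part of the nonsmooth implicit-function theorem in infinite dimensions. Robinson [18, Theorem 3.2] solves $F(x,p)=0$ when $F$ is strongly approximated in $x$ by a function $f$ with two properties. The first is that

$$\delta(f,\Xi):=\inf\{\|f(x)-f(x')\|/\|x-x'\| : x,x'\in\Xi,\ x\ne x'\}$$

is positive, and the second is that $f(\Xi)$ is a neighborhood of the origin. Strong approximation carries both properties over to $F(\cdot,p)$. It is a demanding hypothesis: $F(x,p)=2x+|x-p|$ admits no strong approximation in $x$ at the origin, because its kink moves with $p$.

In $\mathbf R^n$ the second property follows from the first by invariance of domain, and this fact underlies Kummer's characterization of Lipschitzian invertibility [13]. For semismooth functions on $\mathbf R^n$, Pang, Sun and Sun [17] and Gowda [7] gave criteria in terms of coherent orientation and topological index. Degree theory is also the main tool in the recent work of Ma and Sun [14] on generalized equations. These arguments require compactness.

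In Banach spaces, semismoothness is the usual hypothesis for Newton's method [4], [8], [20]. Kruse [12] showed that Lipschitzian implicit functions inherit it once they are known to exist. Existence theorems based on generalized Jacobians, such as those of Jaramillo, Lajara and Madiedo [11], require a whole convex set of operators to be regular. That condition is not necessary even in $\mathbf R^2$.

The underlying difficulty was isolated by Nirenberg [15]. He asked whether a continuous expanding map of Hilbert space is onto as soon as its range has an interior point. Chang and Li [3] proved this for differentiable maps whose derivative has small local oscillation, and Ives and Preiss [10] found a continuous counterexample. For the related problem of mapping a space bi-Lipschitzly onto a half-space, see [9], [1].

We show that semismoothness can do the work of degree theory here. Solvability spreads from one open set of right-hand sides (Corollary 3.4 and Theorem 3.5), and so does a bound on the number of solutions (Theorem 3.6). Coherent orientation has no direct meaning for operators on a Banach space. Its place is taken by the absence of folds, which involves only determinants of rank-one perturbations of the identity (Theorem 3.3). Together these results characterize the semismooth functions having a global Lipschitzian inverse (Corollary 3.7).

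The proofs apply Baire's theorem to the closed set on which the conclusion fails, a strategy used in finite dimensions by Černavskiĭ [2] and Saint Raymond [19]. The main step is to show that where this set, or its image, separates the space, $f$ is close to two linear maps joined along a hyperplane. The relation between those two maps is Hadamard's classical jump condition.

Two limitations should be stated. Our hypothesis is imposed on an open set, whereas Robinson's is imposed at one point, so our theorems do not contain his. Also, the hypothesis excludes the projector onto the nonnegative cone of $L^2(0,1)$, regarded as a map of that space into itself.

In §2 we prove the approximation result just described, and in §3 we derive the inversion theorems. The counterexample is in §4, and §5 treats variational inequalities.

**2. Semismoothness and two-piece approximation.** Throughout, $X$ and $Y$ are nonzero real Banach spaces and $\Omega\subset X$ is nonempty and open. Operators are bounded and linear. We write $B(x,r)$ for an open ball and $B$ for the open unit ball of $X$.

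For $f:\Omega\to Y$, let $D_f$ be the set of points $y$ at which $f$ has a strong Fréchet derivative $f'(y)$. This means that $f-f'(y)$ has arbitrarily small Lipschitz modulus near $y$. It follows that $f'$ is norm continuous on $D_f$.

DEFINITION 2.1. A locally Lipschitzian function $f:\Omega\to Y$ is *semismooth* if there are a dense set $D\subset\Omega$ and operators $G(y):X\to Y$, $y\in D$, such that for every $x\in\Omega$,

$$f(y)-f(x)-G(y)(y-x)=o(\|y-x\|)\quad\text{as } y\to x,\ y\in D. \tag{2.1}$$

With $D=\Omega$ this is Newton differentiability in the sense of [4], [8]. We do not require directional derivatives.

LEMMA 2.2. *Let $f$ be semismooth, let $Z\subset\Omega$ be nonempty and relatively closed, and let $\epsilon>0$. There is a dense, relatively open subset $Z_\epsilon$ of $Z$, each point of which is the center of a ball $V$ such that*

$$\|f(y)-f(z)-G(y)(y-z)\|\le\epsilon\|y-z\|\qquad(z\in Z\cap V,\ y\in D\cap V). \tag{2.2}$$

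*Moreover, $\bigcap_k Z_{1/k}$ is dense in $Z$.*

PROOF. Let $E_n$ consist of those $z\in Z$ for which the inequality holds for all $y\in D\cap B(z,1/n)$. These sets are relatively closed, and they cover the Baire space $Z$. Take $Z_\epsilon$ to be the union of their relative interiors. ∎

Subtracting two instances of (2.2), we get for $x,z\in Z\cap V$ and $y\in D\cap V$

$$\|f(z)-f(x)-G(y)(z-x)\|\le\epsilon(\|z-x\|+2\|y-x\|). \tag{2.3}$$

If also $\|G(y)^{-1}\|\le L$ on $D\cap V$ and $\epsilon\le 1/(2L)$, then (2.2) and the density of $D$ give

$$\|u-z\|\le 2L\|f(u)-f(z)\|\qquad(u\in V,\ z\in Z\cap V). \tag{2.4}$$

LEMMA 2.3. *Let $f$ be semismooth.*

(a) *$D_f$ is dense in $\Omega$. Each $f'(y)$ is a norm limit of operators $G(y_n)$ with $y_n\to y$, and* (2.1) *holds with $D_f$ and $f'$ in place of $D$ and $G$.*

(b) *If $\Omega$ is convex and $\|f'\|\le M$ on $D_f$, then $f$ is Lipschitzian with modulus $M$.*

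PROOF. (a) Take $Z=\Omega$ in Lemma 2.2. By (2.3), with $x$ the center of $V$, any two values of $G$ on $D\cap V$ differ by at most $6\epsilon$. By (2.2) and density, $f-G(y)$ is then Lipschitzian on $V$ with modulus $7\epsilon$ for each $y\in D\cap V$. So at each point of $\bigcap_k\Omega_{1/k}$ the function $G$ has a limit, and this limit is a strong derivative. Continuity of $f'$ on $D_f$ gives the second assertion. The third follows by passing to the limit in the inequality expressing (2.1).

(b) Fix a closed segment $I\subset\Omega$ and $\epsilon>0$. Let $Z$ be the set of points of $I$ near which $f|_I$ is not Lipschitzian with modulus $M+\epsilon$. If $Z\neq\emptyset$, choose $V$ by Lemma 2.2, with $G=f'$. Then $\|f(u)-f(z)\|\le(M+\epsilon)\|u-z\|$ for $u\in V$ and $z\in Z\cap V$. The same estimate follows for the endpoints of any segment in $I\cap V$ that meets $Z$. It holds for the other segments by compactness. This is impossible, since the center of $V$ lies in $Z$. Hence $Z=\emptyset$, and we let $\epsilon\to0$. ∎

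From now on we take $D=D_f$ and $G=f'$. By (a), a bound such as $\|G(y)^{-1}\|\le\kappa$ for any given Newton derivative is inherited by $f'$.

Following [18], a B-derivative $Df(x)$ is a positively homogeneous function with $f(x+h)=f(x)+Df(x)h+o(\|h\|)$. It is *strong* if $f-Df(x)(\cdot-x)$ has arbitrarily small Lipschitz modulus near $x$.

PROPOSITION 2.4. *A locally Lipschitzian function with a strong B-derivative at every point of $\Omega$ is semismooth.*

PROOF. Applying the definition at $x$ along the segment from $y$ to $x$ gives

$$f(x)-f(y)-Df(y)(x-y)=o(\|x-y\|)\quad\text{as }y\to x.$$

It remains to show that $Df(y)$ is linear for a dense set of $y$. Each $Df(y)$ is Lipschitzian, so the proof of Lemma 2.2 applies to the displayed relation. On a ball $B(x,2r)$ obtained in this way, on which $f$ has modulus $L$, we take $z=y+rh$ and find

$$\sup_{\|h\|=1}\|Df(y)h-Df(x)h\|\le2\epsilon+2L\|y-x\|/r\qquad(\|y-x\|<r).$$

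Hence $y\mapsto Df(y)$ is continuous at a dense set of points $x$. At such a point the mean value inequality gives $f(y+h)-f(y)-Df(x)h=o(\|h\|)$ as $(y,h)\to(x,0)$. Adding two consecutive increments shows, as in [16], that $Df(x)$ is additive. ∎

A *two-piece map* is a function $\phi$ that equals an operator $A_+$ on $\{\ell\ge0\}$ and an operator $A_-$ on $\{\ell\le0\}$. Here $\ell\in X^*$ has norm one, and $A_+=A_-$ on $\ker\ell$.

Suppose both pieces are invertible. Then $A_+^{-1}A_-=I+\ell(\cdot)b$ for some $b\in X$, and the determinant $1+\ell(b)$ is nonzero. If it is positive, $\phi$ is a bijection whose inverse has Lipschitz modulus $\max\|A_\pm^{-1}\|$. If it is negative, both half-spaces are mapped onto the same half-space, and we call $\phi$ a *fold*.

DEFINITION 2.5. Let $0<\eta<1/2$. A two-piece map $\phi$ *fits* $g:B\to Y$ *within* $\eta$ if $\|g-\phi\|\le\eta$ on $B$, and $g-\phi$ is Lipschitzian with modulus $\eta$ on each of the sets $B_\pm=\{h\in B:\pm\ell(h)>\eta\}$. A point $x$ is a *fold point* of $f$ if, for every such $\eta$ and all sufficiently small $r>0$, some fold fits

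$$f_{x,r}(h):=[f(x+rh)-f(x)]/r$$

within $\eta$.

Suppose $g$ is semismooth with Lipschitz modulus $L\ge1$, and $\|g'(y)^{-1}\|\le L$ on $D_g$. If $\phi$ fits $g$ within $\eta\le1/(2L)$, then each piece is within $\eta$ of a value of $g'$. Therefore

$$\|A_\pm\|\le2L,\qquad\|A_\pm^{-1}\|\le2L. \tag{2.5}$$

We say that a set $\Sigma$ *splits* a ball if the part of the ball outside $\Sigma$ is the union of two disjoint open sets, each having the center in its closure. These two sets are the *sides*. We call $\Sigma$ *$\gamma$-flat* if for every $s\in\Sigma$ and $d>0$ there is a functional $\lambda$ of norm one with

$$|\lambda(s'-s)|\le\gamma(\|s'-s\|+d)\quad\text{for all }s'\in\Sigma.$$

LEMMA 2.6. *Suppose a $\gamma$-flat set $\Sigma\subset B(0,\rho)$ splits $B(0,\rho)$, where $0<\gamma\le1/20$. Then each side contains a ball of radius $\rho/4$. Further, there is a functional $\lambda$ of norm one such that every point of $\ker\lambda\cap B(0,\rho/2)$ is within $4\gamma\rho$ of $\Sigma$.*

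PROOF. Let $W_1,W_2$ be the sides, and note that $0\in\Sigma$. Take $w\in W_1$ close to $0$, put $d=\operatorname{dist}(w,\Sigma)$, and choose $s\in\Sigma$ with $\|s-w\|<2d$. Let $\lambda$ correspond to $s$ and $d$.

After a change of sign if necessary, the ball $B(w,d)\subset W_1$ contains a point at which $\lambda(\cdot-s)>d/2$. That point belongs to the convex set

$$K=\{v\in B(0,\rho):\lambda(v-s)>\gamma(\|v-s\|+d)\}.$$

Since $K$ misses $\Sigma$, we have $K\subset W_1$. If $w$ is close enough to $0$, then $K$ contains the cap $\{\lambda>2\gamma\rho\}$ of the ball, and $|\lambda|\le2\gamma\rho$ on $\Sigma$. This cap contains a ball of radius $\rho/4$.

By symmetry $W_2$ also contains a ball of radius $\rho/4$. That ball is too large to lie in the slab $|\lambda|\le2\gamma\rho$, so it meets the opposite cap $\{\lambda<-2\gamma\rho\}$. The opposite cap is convex and misses $\Sigma$, so it lies in $W_2$.

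Choose a unit vector $e$ with $\lambda(e)>1/2$. For $v\in\ker\lambda\cap B(0,\rho/2)$, the points $v\pm4\gamma\rho e$ lie on different sides. The segment between them therefore meets $\Sigma$. ∎

The next proposition is used in all three of the main arguments.

PROPOSITION 2.7. *Given $L\ge1$ and $\eta\in(0,1/2)$, every sufficiently small $\epsilon>0$ has the following property. Let $f:B\to Y$ be semismooth with Lipschitz modulus $L$ and $f(0)=0$. Let $Z$ be relatively closed in $B$, with $0\in Z$. Assume that:*

a. (2.2) *holds with $V=B$.*

b. *Every neighborhood of every point of $Z$ contains $y,y'\in D_f$ with $\|f'(y)-f'(y')\|\ge1/(2L)$.*

c. *Either* (c1) *$Z$ splits $B$, or* (c2) *each $f'(y)$ is invertible with $\|f'(y)^{-1}\|\le L$, and $f(Z)$ splits $B':=B(0,1/(4L))\subset Y$.*

*Then there is a two-piece map $\phi$, with functional $\ell$, such that:*

i. *Every $h\in\ker\ell$ with $\|h\|<1/(8L^2)$ is within $\eta$ of $Z$.*

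ii. *For all $y,y'\in D_f$, the restriction of $f'(y)-f'(y')$ to $\ker\ell$ has norm at most $\eta$.*

iii. *$\phi$ fits $f$ within $\eta$.*

iv. *In case* (c2), *each side contains a ball of radius $1/(16L)$.*

PROOF. The constants in $O(\epsilon)$ will depend only on $L$. Given $x\in Z$ and $d>0$, choose $y,y'$ as in (b), within $d/2$ of $x$.

In case (c1), let $T=f'(y)-f'(y')$. By (2.3),

$$\|T(z-x)\|\le2\epsilon(\|z-x\|+d)\qquad(z\in Z).$$

Choose a unit functional $\xi$ with $\|\xi T\|\ge\|T\|/2$, and normalize $\xi T$. This shows that $Z$ is $O(\epsilon)$-flat. Lemma 2.6 now gives (i), with $O(\epsilon)$ in place of $\eta$.

In case (c2), let $T=f'(y)^{-1}-f'(y')^{-1}$, so that $\|T\|\ge1/(2L^3)$. By (2.3) and (2.4),

$$\|f'(y)^{-1}[f(z)-f(x)]-(z-x)\|\le L\epsilon\,(2L\|f(z)-f(x)\|+d),$$

and the same holds for $y'$. Subtracting, we see as before that $f(Z)\cap B'$ is $O(\epsilon)$-flat. Lemma 2.6 gives (iv) and a functional $\lambda$.

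Fix a value $A$ of $f'$ and put $\ell=\lambda A/\|\lambda A\|$. If $h$ is as in (i), then $Ah\in\ker\lambda$ and $\|Ah\|<1/(8L)$. So $\|f(z)-Ah\|=O(\epsilon)$ for some $z\in Z$. Since $\|f(z)-Az\|\le3\epsilon$ by (2.3), we obtain $\|z-h\|=O(\epsilon)$. This is again (i).

In both cases (2.3) gives $\|[f'(y)-f'(y')]z\|\le6\epsilon$ for all $z\in Z$ and $y,y'\in D_f$. Together with what we have just proved, this gives (ii) with $O(\epsilon)$ in place of $\eta$.

For (iii), put $\tau=\eta/(24L)$ and $K_\pm=\{h\in B:\pm\ell(h)>\tau\}$. Choose $y_\pm\in D_f\cap K_\pm$, and let $g=f-f'(y_+)$. For $y\in D_f\cap K_+$, each unit vector has the form $\alpha y+k$ with $|\alpha|\le1/\tau$, $k\in\ker\ell$ and $\|k\|\le2/\tau$. By (2.2) with $z=0$, we have $\|g'(y)y-g(y)\|\le\epsilon$. Hence

$$\|g'(y)\|\le(\|g(y)\|+O(\epsilon))/\tau .$$

By Lemma 2.3(b), the same bound holds for the local Lipschitz modulus of $g$ at every point of $K_+$. Also $\|g(y_+)\|\le\epsilon$. Gronwall's inequality along segments shows that $\|g\|$ and the Lipschitz modulus of $g$ on $K_+$ are at most $O(\epsilon)e^{2/\tau}/\tau$. The same holds for $f-f'(y_-)$ on $K_-$.

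Let $Q$ be a projection onto $\ker\ell$ with $\|Q\|\le3$. Define $\phi$ by

$$A_+=f'(y_+),\qquad A_-=f'(y_-)+[f'(y_+)-f'(y_-)]Q.$$

Then $\|A_--f'(y_-)\|=O(\epsilon)$. For small $\epsilon$, the function $f-\phi$ has norm and Lipschitz modulus at most $\eta/2$ on each of $K_\pm$, and it has modulus at most $3L$ on $B$. Every point of $B$ is within $4\tau$ of $K_+\cup K_-$, so (iii) follows. ∎

**3. Inverse and implicit functions.** We shall use the following special case of [18, Lemma 3.1].

(P) *If $A$ is invertible, $\|A^{-1}\|\le L$, and $f-A$ is Lipschitzian with modulus $1/(2L)$ on $B(u,s)$, then $f$ is one-to-one and open there, and $f(B(u,s))\supset B(f(u),s/(2L))$.*

LEMMA 3.1. *Let $f$ be semismooth with Lipschitz modulus $L\ge1$, and suppose that each $f'(y)$ is invertible with $\|f'(y)^{-1}\|\le L$.*

(a) *If $\|f'(y)-f'(y')\|<1/(2L)$ for all $y,y'\in D_f$ near $x$, then $f$ is one-to-one and open near $x$.*

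(b) *$f$ is not one-to-one on any neighborhood of a fold point.*

(c) *If $f$ is B-differentiable at a fold point $x$, then $Df(x)$ is a fold.*

PROOF. Part (a) follows from Lemma 2.3(b) and (P).

For (b), let a fold fit $f_{x,r}$ within $\eta$. In its range choose $v$ of norm $1/(4L)$, at distance more than $1/(8L)$ from the bounding hyperplane. By (2.5), the points $u_\pm=A_\pm^{-1}v$ satisfy $\|u_\pm\|\le1/2$ and $\pm\ell(u_\pm)\ge1/(16L^2)$. For small $\eta$, (P) shows that $f_{x,r}$ takes the value $v$ in each of the disjoint balls $B(u_\pm,1/(32L^2))$.

For (c), $Df(x)$ is a uniform limit on $B$ of folds $S_nh+|\ell_n(h)|b_n$ satisfying (2.5), with $S_n$ linear. Their odd and even parts converge separately. The segment joining the two pieces of a fold contains a singular operator, so $\|b_n\|\ge1/(4L)$. Hence $|\ell_n|$ converges uniformly on $B$. After changes of sign, $\ell_n=|\ell_n|$ on a fixed small ball for large $n$. So $\ell_n$, and then $b_n$, converge in norm. The limiting pieces are invertible by (2.5), and their determinant remains negative. ∎

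The first theorem says that invertibility of the derivative need only be checked at one point.

THEOREM 3.2. *Let $f$ be semismooth on a connected set $\Omega$. Suppose each $f'(y)$, $y\in D_f$, is one-to-one or onto. Suppose also that near each point of $\Omega$ the invertible ones have uniformly bounded inverses. If one $f'(y)$ is invertible, then all are.*

PROOF. Let $D_1\subset D_f$ be the set where $f'$ is invertible, and suppose $D_0=D_f\setminus D_1$ is nonempty. Both sets are relatively closed in $D_f$, by the continuity of $f'$ and the bound on the inverses. Their closures cover $\Omega$. Hence

$$Z=\Omega\cap\overline{D_0}\cap\overline{D_1}$$

is nonempty and misses $D_f$. The set $\Omega\setminus Z$ is the disjoint union of the open sets $\Omega\setminus\overline{D_1}\supset D_0$ and $\Omega\setminus\overline{D_0}\supset D_1$. Thus $Z$ splits every ball in $\Omega$ centered on $Z$.

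Take $x\in\bigcap_kZ_{1/k}$, and let $L\ge1$ bound both the Lipschitz modulus and the inverses near $x$. For $y_0\in D_0$ and $y_1\in D_1$ near $x$, the operator $T=f'(y_0)-f'(y_1)$ has norm at least $1/L$. So Proposition 2.7, case (c1), applies to $f_{x,r}$ for small $r$, with $\eta=1/(4L)$.

Take $y_0,y_1\in B(x,r)$, and let $Q$ project onto $\ker\ell$ with $\|Q\|\le3$. Then

$$f'(y_0)=[f'(y_1)+TQ]+T(I-Q).$$

The bracketed operator is invertible because $\|TQ\|<1/L$, and the last term has rank at most one. So $f'(y_0)$ is Fredholm of index zero. Being one-to-one or onto, it is invertible, a contradiction. ∎

THEOREM 3.3. *Let $f$ be semismooth on $\Omega$, and suppose that each $f'(y)$, $y\in D_f$, is invertible with $\|f'(y)^{-1}\|\le\kappa$. The following are equivalent:*

i. *$f$ has no fold point.*

ii. *$f$ is open.*

iii. *$f(B(x,r))\supset B(f(x),r/\kappa)$ whenever $B(x,r)\subset\Omega$.*

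*If $f$ is B-differentiable on $\Omega$, these hold exactly when no $Df(x)$ is a fold.*

PROOF. The range of a fold is a half-space. So (iii) implies (i), and it also implies that no $Df(x)$ is a fold. With Lemma 3.1(c), the last assertion will follow from the equivalence.

Assume (ii), and let $\|w-f(x)\|<r/\kappa$. Choose $\kappa<\kappa'<\kappa''$ and $r'<r$ with $\kappa''\|w-f(x)\|<r'$. Apply Ekeland's principle [5] on the closed ball of radius $r'$ about $x$. It gives a point $u$ with $\|u-x\|\le\kappa''\|w-f(x)\|$ that minimizes

$$\|f(\cdot)-w\|+\|\cdot-u\|/\kappa''$$

on that ball. By (2.1) and density, $\|u'-u\|\le\kappa'\|f(u')-f(u)\|$ for $u'$ near $u$. By openness, for small $t>0$ some such $u'$ satisfies $f(u')=f(u)+t(w-f(u))$. This contradicts minimality unless $f(u)=w$. Thus (iii) holds.

Now suppose (ii) fails. Let $U$ be the largest open set on which $f$ is open, and put $Z=\Omega\setminus U$. By Lemma 3.1(a), $D_f\subset U$. Take $x\in\bigcap_kZ_{1/k}$. We show that $x$ is a fold point.

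Let $L\ge\max\{1,\kappa\}$ be a Lipschitz modulus near $x$, and fix $\eta<1/(16L)$. For small $r$, replace $f$ by $f_{x,r}$ and $Z$ by the corresponding subset of $B$. Hypotheses (a) and (b) of Proposition 2.7 then hold, by Lemmas 2.2 and 3.1(a), and so does (2.4). In particular, points of $B$ mapped into $B'$ have norm less than $1/2$. By (2.4) and completeness, $\Sigma=f(Z)\cap B'$ is relatively closed in $B'$. Write $B'\setminus\Sigma$ as the disjoint union of

$$W_1=(B'\cap f(B))\setminus\Sigma\qquad\text{and}\qquad W_2=B'\setminus f(B).$$

The set $W_1$ is open, because $f$ is open off $Z$. By (2.4) it contains $f(y)$ for all $y\in D_f$ near $0$, so $0\in\overline{W_1}$.

To see that $W_2$ is open, suppose $f(u_n)\to w\in B'\setminus\Sigma$. Eventually the $u_n$ stay a fixed distance away from $Z$ and from the boundary of $B$. The implication (ii)$\Rightarrow$(iii), applied on $B\setminus Z$, gives $w\in f(B)$. So $f(B)\cap B'$ is relatively closed in $B'$.

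Finally, $0\in\overline{W_2}$. Otherwise $f(B)$ would contain a neighborhood of $0$. Then (2.4) would make $f$ open at every point of $Z$ near $0$, and hence open near $0$, although $0\in Z$.

Thus (c2) holds. We obtain a two-piece map $\phi$ fitting $f$ within $\eta$, and a ball $B(v,1/(16L))\subset W_2$. If $\phi$ were not a fold, then $u=\phi^{-1}(v)$ would lie in $B$ by (2.5), and $\|f(u)-v\|\le\eta$ would put $f(u)$ in $W_2$. Hence $\phi$ is a fold. ∎

In $\mathbf R^n$, a fold point forces determinants of both signs nearby, so coherent orientation implies (i). In general spaces, Lemma 3.1(b) shows that local injectivity implies (i). This gives the next result.

COROLLARY 3.4. *Let $f$ be semismooth on a connected set $\Omega$, with $\delta(f,\Omega)\ge d>0$. Suppose that $f(\Omega)$ has an interior point, or that $f'(y)$ is onto for one $y\in D_f$. Then $f(B(x,r))\supset B(f(x),dr)$ whenever $B(x,r)\subset\Omega$. If $\Omega=X$, then $f$ maps $X$ onto $Y$.*

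PROOF. Every $f'(y)$ satisfies $\|f'(y)h\|\ge d\|h\|$, and so has closed range. If $f(\Omega)$ has interior, choose $y\in D_f$ with $f(y)$ in that interior. For $v\in Y$ and small $t>0$, solve $f(y+th_t)=f(y)+tv$. Then $\|h_t\|\le\|v\|/d$, so $f'(y)h_t\to v$ as $t\to0$. Thus $f'(y)$ is onto.

By Theorem 3.2, all the derivatives are invertible, with inverses of norm at most $1/d$. There are no fold points by Lemma 3.1(b), so Theorem 3.3 applies. ∎

The following implicit-function theorem has the conclusions of [18, Theorem 3.2].

THEOREM 3.5. *Let $P$ be a Banach space, and let $\Xi\subset X$ and $\Theta\subset P$ be open and connected. Let $F:\Xi\times\Theta\to Y$ be semismooth, with $F(x_0,p_0)=0$. Assume that:*

a. *$\delta(F(\cdot,p),\Xi)\ge d>0$ for all $p\in\Theta$.*

b. *$F(x,\cdot)$ has Lipschitz modulus $M$ for all $x\in\Xi$.*

c. *$F(\Xi,p_1)$ has an interior point for one $p_1\in\Theta$.*

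*Then for each $p$ near $p_0$ the equation $F(x,p)=0$ has exactly one solution $x(p)\in\Xi$, and $x(\cdot)$ is Lipschitzian with modulus $M/d$. If $\Xi=X$, this holds on all of $\Theta$.*

PROOF. The function $f(x,p)=(F(x,p),p)$ is semismooth, and $\delta(f,\Xi\times\Theta)>0$ by (a) and (b). We find a point at which its derivative is onto.

Apply Lemma 2.2 to $F$ and $Z=\Xi\times\{p_1\}$, with $3\epsilon<d$. Since $Z_\epsilon$ is dense in $Z$, it contains a point $(x_1,p_1)$ such that $w_1=F(x_1,p_1)$ is interior to $F(\Xi,p_1)$. For small $r$, hypothesis (a) gives $F(B(x_1,r),p_1)\supset B(w_1,dr)$.

Take $q\in D_F$ within $r$ of $(x_1,p_1)$, and let $A$ be the partial derivative of $F$ in $x$ at $q$. By (2.3), each point of $B(0,dr)$ is within $3\epsilon r$ of the range of $A$. This range is closed by (a), so it equals $Y$ by Riesz's lemma. Hence $f'(q)$ is onto.

By Corollary 3.4, $f$ is open, so its range contains $(0,p)$ for $p$ near $p_0$. Uniqueness and the Lipschitz estimate follow from (a) and (b). If $\Xi=X$, then each $F(X,p)$ is both open and closed, and so equals $Y$. ∎

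We now reverse the roles of existence and uniqueness. Let $N(w)$ be the number of points in $f^{-1}(w)$.

THEOREM 3.6. *Let $W\subset Y$ be open and connected, and let $f:\Omega\to W$ be semismooth, with*

$$\operatorname{dist}(x,f^{-1}(w))\le\kappa\|f(x)-w\|\qquad(x\in\Omega,\ w\in W). \tag{3.1}$$

*If $N\le k<\infty$ on some nonempty open subset of $W$, then $N\le k$ on $W$.*

PROOF. By (3.1), $f$ is open, so $\{N\le k\}$ is relatively closed in $W$. Let $S$ be its interior, and suppose $S\ne W$. Then $\Sigma=W\cap\partial S$ is nonempty. It splits every ball in $W$ centered on it, with sides $S$ and $W\setminus\overline S$.

We first isolate one branch over $\Sigma$. Choose $w_0\in\Sigma$ at which $N|_\Sigma$ takes its maximum $j\le k$. About the $j$ preimages of $w_0$ take balls $V_1,\dots,V_j$ with disjoint closures, on which $f$ has a Lipschitz modulus $L\ge\max\{1,\kappa\}$.

By (3.1), if $w$ is in a small ball $W_0$ about $w_0$, then all its preimages lie near the centers of the $V_i$, and each $V_i$ contains one. By maximality, each $w\in\Sigma\cap W_0$ has exactly one preimage $x_i(w)$ in $V_i$. Using (3.1) again, we get

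$$\|u-x_i(w)\|\le L\|f(u)-w\|\qquad(u\in V_i\cap f^{-1}(W_0),\ w\in\Sigma\cap W_0). \tag{3.2}$$

In particular, each $x_i$ is continuous.

Let $\Sigma_i$ be the set of $w\in\Sigma\cap W_0$ such that $f$ is not one-to-one on any neighborhood of $x_i(w)$. These sets are relatively closed. They cover $\Sigma\cap W_0$, since a point outside all of them would have $N\le j$ nearby and would lie in $S$. So one $\Sigma_i$ has relative interior. Replacing $W_0$ by a smaller ball centered on $\Sigma$, we may assume $\Sigma\cap W_0\subset\Sigma_i$. Put

$$V=V_i\cap f^{-1}(W_0),\qquad Z=V\cap f^{-1}(\Sigma).$$

Next we show that the derivatives on $V_i$ are invertible. For $y\in D_f$ and $v\in Y$, (3.1) provides solutions of $f(y+th_t)=f(y)+tv$ with $\limsup_{t\to0}\|h_t\|\le\kappa\|v\|$. Then $f'(y)h_t\to v$. As in the proof of the open mapping theorem, it follows that $f'(y)$ is onto. If it is invertible, its inverse has norm at most $\kappa$.

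If $f'(y)h=0$ with $h\ne0$, then (3.1) applied at $y+th$ shows that $y$ is not isolated in its fiber. So $f'(y)$ is invertible whenever $f(y)\in S$. Since $f(V_i)$ meets $S$, Theorem 3.2 gives $\|f'(y)^{-1}\|\le L$ on $D_f\cap V_i$.

Choose $\eta$ small in terms of $L$, choose $\epsilon$ by Proposition 2.7, and take $z_0\in Z_\epsilon$. Arbitrarily near $z_0$ there are points $u\ne u'$ with a common image $w$, and $w\notin\Sigma$. Let $d=\operatorname{dist}(w,\Sigma)$, choose $x\in Z$ with $\|f(x)-w\|<2d$, and put $r=64L^3d$.

If $u,u'$ are close enough to $z_0$, then Proposition 2.7 applies to $f_{x,r}$. Hypothesis (a) holds by the choice of $z_0$, and (b) holds by Lemma 3.1(a). By (3.1), $f(B(x,r))\supset B(f(x),r/L)$, so in the latter ball $f(Z\cap B(x,r))$ coincides with $\Sigma$. This gives (c2). The same inclusion shows that the resulting $\phi$ is not a fold.

In the rescaled coordinates, (3.2) and the definition of $d$ give

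$$\|u\|,\ \|u'\|<1/(32L^2),\qquad\operatorname{dist}(u,Z)\ge1/(64L^4).$$

By conclusion (i) of the proposition, $|\ell(u)|\ge1/(64L^4)-\eta$. By conclusion (iii) and (2.5),

$$\|u-u'\|\le2L\|\phi(u)-\phi(u')\|\le4L\eta.$$

So $u$ and $u'$ lie in the same set $B_\pm$. On that set $f_{x,r}-A_\pm$ has Lipschitz modulus $\eta<1/(2L)$, so $f_{x,r}$ is one-to-one there. This is a contradiction. ∎

COROLLARY 3.7. *A semismooth function $f:X\to Y$ is a bijection whose inverse has Lipschitz modulus $\kappa$ if and only if:*

a. *Each $f'(y)$, $y\in D_f$, is invertible with $\|f'(y)^{-1}\|\le\kappa$.*

b. *$f$ has no fold point.*

c. *The equation $f(x)=w$ has at most one solution for each $w$ in some nonempty open set.*

PROOF. Necessity of (a) and (b) was shown in the proof of Corollary 3.4, and that of (c) is clear. Conversely, Theorem 3.3 gives (3.1) with $W=Y$, and Theorem 3.6 applies with $k=1$. ∎

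**4. A differentiable counterexample.** In (2.1) the derivative is evaluated at the moving point. The following example shows that Corollary 3.4 and Theorem 3.5 fail if it is evaluated at the base point instead. The example cuts off a function where its tail has a prescribed mass, a device familiar from metric fixed point theory in $L^1$ [6].

THEOREM 4.1. *Let $H$ be a separable infinite-dimensional Hilbert space. There is a Lipschitzian, everywhere Fréchet differentiable function $F:H\times\mathbf R\to H$ with $\inf_t\delta(F(\cdot,t),H)>0$, such that $F(h,t)=h$ for $t\le0$, while $F(h,t)=0$ has no solution for $t>0$.*

PROOF. Take $H=L^2(\mathbf R;E)$ with $E=\ell^2$. Fix a unit vector $e\in E$, and let $a(s)=e$ for $s<0$ and $a(s)=0$ otherwise. For $x$ in $H$ or in the affine space $a+H$, put $\mu_x(s)=\int_s^\infty|x|^2$. Choose a smooth $\chi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\sigma>0$ define

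$$T_\sigma x=\chi(\mu_x/\sigma^2)\,x\in H.$$

For $x\in a+H$, the function $\mu_x$ decreases continuously from $\infty$ to $0$. Changing variables, we get $\|T_\sigma x\|=c\sigma$, where $c^2=\int_0^\infty\chi^2\ge1$. Below, $K$ denotes constants depending only on $\chi$.

We claim that $T_\sigma$ has Lipschitz modulus $K$, both on $H$ and on $a+H$. We have $|\mu_x^{1/2}-\mu_{x'}^{1/2}|\le\|x-x'\|$. So at points $s$ where $\mu_{x'}\le\mu_x$,

$$|T_\sigma x-T_\sigma x'|\le|x-x'|+K\sigma^{-1}\|x-x'\|\,|x'|\,\mathbf 1_{\{\mu_{x'}\le2\sigma^2\}}.$$

The function $|x'|\mathbf 1_{\{\mu_{x'}\le2\sigma^2\}}$ has $L^2$ norm at most $\sqrt2\sigma$. The remaining points $s$ are treated symmetrically, which proves the claim.

Further, $T_\sigma x$ is smooth in $(x,\sigma)\in(a+H)\times(0,\infty)$. Indeed, locally it is supported on a fixed half-line, and there $x\mapsto\mu_x$ is a continuous quadratic map into the bounded continuous functions. Direct differentiation gives $\|\partial_\sigma T_\sigma x\|\le K$.

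Let $J$ be a linear isometry of $(E\otimes H)\oplus E$ into $e^\perp\subset E$, where $\otimes$ is the Hilbert tensor product. For $x\in a+H$ put $u=T_\sigma x$ and $v=T_{\sigma/2}x=T_{\sigma/2}u$. Define

$$g_\sigma(x)(s)=x(s)-u(s)+J\big(v(s)\otimes u/\sigma,\ v(s)\big). \tag{4.1}$$

This function is smooth in $(x,\sigma)$, its derivative is bounded, and $\|g_\sigma(x)-x\|\le K\sigma$.

Let $y=g_\sigma(x)$. On the half-line $\{\mu_x\le\sigma^2\}$ we have $x=u$, so $y$ equals the last term of (4.1). The integral of $|y|^2$ over this half-line is $(1+c^2)c^2\sigma^2/4\ge\sigma^2/2$. Therefore $T_{\sigma/2}y$ is supported there, and

$$(T_{\sigma/2}y)(s)=J\big(p(s)\otimes u/\sigma,\ p(s)\big),\qquad\|p\|=\frac{c\sigma}{2\sqrt{1+c^2}}, \tag{4.2}$$

where $p=\chi(4\mu_y/\sigma^2)v$.

Let $u',v',y',p'$ correspond to another point $x'$. By (4.2), both $\|p-p'\|$ and $\|p\otimes u-p'\otimes u'\|/\sigma$ are at most $K\|y-y'\|$. Since $\|p\|/\sigma$ and $\|u'\|/\sigma$ are fixed positive numbers, we get $\|u-u'\|\le K\|y-y'\|$. Also $\|v-v'\|\le K\|u-u'\|$. Now (4.1) gives $\|x-x'\|\le K\|y-y'\|$.

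Moreover, $y\ne a$. Indeed, the values in (4.2) are orthogonal to $e$, while $T_{\sigma/2}a$ is nonzero and has values in $\mathbf Re$.

Finally, let $g_0$ be the identity, put $\sigma(t)=\max\{t,0\}^2/(1+t^2)$, and set

$$F(h,t)=g_{\sigma(t)}(a+h)-a.$$

Differentiability at $t=0$ follows from $\|F(h,t)-h\|\le Kt^2$. The other assertions have been proved above. ∎

A large multiple of $(h,t)\mapsto(F(h,t),t)$ is expanding. Its range contains a half-space but is not the whole space. Thus Nirenberg's question has a negative answer even for Lipschitzian, everywhere Fréchet differentiable maps of Hilbert space.

**5. Application to variational inequalities.** Let $X$ be a Hilbert space, and let $C\subset X$ be a nonempty closed convex set with projector $\Pi_C$ and normal cone $N_C$. Let $\Phi:X\to X$ be Lipschitzian and continuously differentiable. Write $S(w)$ for the solution set of the generalized equation

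$$w\in\Phi(u)+N_C(u).$$

THEOREM 5.1. *Suppose $\Pi_C$ is semismooth on $X$.*

(a) *Assume $\|u-u'\|\le\kappa\|w-w'\|$ whenever $u\in S(w)$ and $u'\in S(w')$. If $S(w)$ is nonempty for all $w$ in some nonempty open set, then it is a single point for every $w\in X$.*

(b) *Assume $S$ has nonempty values on $X$ and is Lipschitzian in the Hausdorff distance. If $S(w)$ has at most $k$ points for all $w$ in some nonempty open set, then the same holds for every $w\in X$.*

PROOF. As in [18, §4], set $f(x)=\Phi(\Pi_Cx)+x-\Pi_Cx$. Then $u\mapsto u+w-\Phi(u)$ is a bijection of $S(w)$ onto $f^{-1}(w)$. The function $f$ satisfies (2.1) with $D=D_{\Pi_C}$ and

$$G(y)=I+[\Phi'(\Pi_Cy)-I]\,\Pi_C'(y).$$

Since $\Phi$ is Lipschitzian, the estimate in (a) gives $\delta(f,X)>0$, and the hypothesis in (b) gives (3.1) with a suitable constant. Apply Corollary 3.4 and Theorem 3.6, respectively. ∎

For example, let $C$ be a finite product of second-order cones $\{(t,v):\|v\|\le t\}$ in Hilbert spaces of any dimension. The projector onto one such cone is smooth on the dense set $\|v\|\ne|t|$. Near any nonzero point it is a continuous selection of at most two smooth functions, which gives (2.1) there. At the origin (2.1) holds by positive homogeneity. So $\Pi_C$ is semismooth.

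Further, $N_C(0)=-C$ has interior, so $u=0$ is a solution for an open set of right-hand sides. For these problems, therefore, the a priori estimate in (a) alone implies solvability for every $w$. No monotonicity, symmetry or compactness is required of $\Phi$.
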